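# A SHORT CONVERGENCE PROOF FOR THE CONDITIONAL MEAN CHANNEL ESTIMATOR BASED ON GAUSSIAN MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper revisits a theorem of Koller, Fesl, Turan, and Utschick: if Gaussian mixture models (GMMs) converge uniformly to the probability density function (PDF) of a channel, then their conditional mean estimators converge to the optimal one. We prove it with one identity and the triangle inequality. No convergence of the receive signal PDFs or of the conditional PDFs has to be established, and an explicit error bound results. The same identity also handles channel PDFs which GMMs cannot approximate uniformly and, under a moment condition, arbitrary observation matrices.

***Index Terms***— conditional mean channel estimation, Gaussian mixture models, asymptotic optimality, error bound

## 1. INTRODUCTION

The conditional mean minimizes the mean square error (MSE) of a channel estimate, but it depends on a channel PDF which the receiver rarely knows. Koller, Fesl, Turan, and Utschick [1] substitute a GMM for this PDF and obtain an estimator in closed form. Their main theorem states that the estimator converges to the optimal one at every observation when the GMMs converge uniformly. The proof is sketched in [1]. The journal version [2] gives a full proof, allows an invertible observation matrix, and obtains uniform convergence on balls.

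The effort in that argument comes from comparing two conditional PDFs with different denominators. The idea here is to use instead that the GMM-based estimate has zero mean error under its own conditional distribution. Because the right-hand side of this equation is zero, the denominator drops out. What remains expresses the difference of the estimators as one integral against the difference of the channel PDFs.

Continuity of posterior quantities in the prior is a classical subject, see, e.g., [3, 4]. Treating a posterior mean as the root of an equation that is linear in the prior is also known. It is the linearization device of robust Bayesian analysis [5, 6], and its infinitesimal counterpart underlies local sensitivity analysis [7]. Our contribution is to use this device to shorten the proof of the theorems in [1, 2].

## 2. SIGNAL MODEL AND OPTIMAL ESTIMATOR

As in [1], the observation is

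$$
\boldsymbol y=\boldsymbol h+\boldsymbol n\in\mathbb C^N. \tag{1}
$$

The channel $\boldsymbol h$ has a PDF $f_{\boldsymbol h}$, which we do not require to be continuous. The noise $\boldsymbol n$ is independent of $\boldsymbol h$ and is Gaussian with mean zero, positive definite covariance $\boldsymbol\Sigma$, and PDF $f_{\boldsymbol n}$. All arguments also apply to real vectors.

For a given $\boldsymbol y$, we write $w(\boldsymbol h)=f_{\boldsymbol n}(\boldsymbol y-\boldsymbol h)$ for the likelihood, and we omit the argument $\boldsymbol h$ of functions inside integrals. The MSE-optimal estimator is

$$
\hat{\boldsymbol h}=\frac{1}{f_{\boldsymbol y}(\boldsymbol y)}\int \boldsymbol h\,w f_{\boldsymbol h}\,d\boldsymbol h,
\qquad
f_{\boldsymbol y}(\boldsymbol y)=\int w f_{\boldsymbol h}\,d\boldsymbol h. \tag{2}
$$

Since $w$ is a Gaussian PDF in $\boldsymbol h$, it is positive, and both $w$ and $\|\boldsymbol h\|w$ are bounded and integrable. Hence, for any channel PDF, the integrals in (2) exist and $f_{\boldsymbol y}(\boldsymbol y)>0$.

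## 3. CONVERGENCE OF THE GMM-BASED ESTIMATOR

Section 3.1 states the theorem of [1] together with an error bound, and Section 3.2 contains the whole proof. Section 3.3 reads off the stronger version of [2] from the bound.

### 3.1. Channel Estimator

The setting of [1] is a sequence of GMMs $f_{\boldsymbol h}^{(K)}$ with

$$
\varepsilon_K:=\|f_{\boldsymbol h}-f_{\boldsymbol h}^{(K)}\|_\infty\to0\qquad(K\to\infty). \tag{3}
$$

Using $f_{\boldsymbol h}^{(K)}$ in place of $f_{\boldsymbol h}$ in (2) defines

$$
\hat{\boldsymbol h}^{(K)}=\frac{\int \boldsymbol h\,w f_{\boldsymbol h}^{(K)}\,d\boldsymbol h}{\int w f_{\boldsymbol h}^{(K)}\,d\boldsymbol h}. \tag{4}
$$

**Theorem 1** (cf. [1, Theorem 1]). *Let $f_{\boldsymbol h}$ and $f_{\boldsymbol h}^{(K)}$ be any PDFs which satisfy (3). Then $\|\hat{\boldsymbol h}-\hat{\boldsymbol h}^{(K)}\|\to0$ for every $\boldsymbol y\in\mathbb C^N$. More precisely, as soon as $\varepsilon_K<f_{\boldsymbol y}(\boldsymbol y)$,*

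$$
\|\hat{\boldsymbol h}-\hat{\boldsymbol h}^{(K)}\|\le\frac{c(\boldsymbol y)\,\varepsilon_K}{f_{\boldsymbol y}(\boldsymbol y)-\varepsilon_K},
\qquad
c(\boldsymbol y):=\int\|\boldsymbol h-\hat{\boldsymbol h}\|\,w\,d\boldsymbol h. \tag{5}
$$

The constant $c(\boldsymbol y)$ does not depend on $K$, and it is finite because $w$ is a Gaussian PDF. For a GMM, (4) is a weighted sum of affine estimators which can be evaluated in closed form [1, Section 3.1]. The proof does not need this form.

### 3.2. Proof

By (4), we have $\int(\boldsymbol h-\hat{\boldsymbol h}^{(K)})\,w f_{\boldsymbol h}^{(K)}\,d\boldsymbol h=\boldsymbol 0$. Together with (2), this gives

$$
f_{\boldsymbol y}(\boldsymbol y)\,\big(\hat{\boldsymbol h}-\hat{\boldsymbol h}^{(K)}\big)
=\int\big(\boldsymbol h-\hat{\boldsymbol h}^{(K)}\big)\,w\,\big(f_{\boldsymbol h}-f_{\boldsymbol h}^{(K)}\big)\,d\boldsymbol h. \tag{6}
$$

Let $e_K=\|\hat{\boldsymbol h}-\hat{\boldsymbol h}^{(K)}\|$. We take norms in (6) and use $\|\boldsymbol h-\hat{\boldsymbol h}^{(K)}\|\le\|\boldsymbol h-\hat{\boldsymbol h}\|+e_K$ and $\int w\,d\boldsymbol h=1$ to obtain

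$$
f_{\boldsymbol y}(\boldsymbol y)\,e_K\le\varepsilon_K\,\big(c(\boldsymbol y)+e_K\big). \tag{7}
$$

Solving for $e_K$ yields (5), whose right-hand side tends to zero by (3). ∎

### 3.3. Uniformity and Invertible Observation Matrices

The number $b=\sup_{\boldsymbol z}\|\boldsymbol z\|f_{\boldsymbol n}(\boldsymbol z)$ is finite, and (2) gives $\|\boldsymbol y-\hat{\boldsymbol h}\|\le b/f_{\boldsymbol y}(\boldsymbol y)$. Therefore,

$$
c(\boldsymbol y)\le \operatorname E\|\boldsymbol n\|+b/f_{\boldsymbol y}(\boldsymbol y).
$$

The function $f_{\boldsymbol y}$ is positive, and it is continuous by dominated convergence. It thus has a positive minimum on every ball $\|\boldsymbol y\|\le r$, so the bound (5) tends to zero uniformly there.

If $\boldsymbol y=\boldsymbol A\boldsymbol h+\boldsymbol n$ with an invertible $\boldsymbol A$, then $\boldsymbol A^{-1}\boldsymbol y=\boldsymbol h+\boldsymbol A^{-1}\boldsymbol n$ is an instance of (1). This transformation leaves both estimates unchanged and maps balls to bounded sets. Hence [2, Theorem 2] follows as well.

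## 4. FURTHER MODELS AND COMPARISON

We now apply (6) beyond the setting of [1, 2] and then compare the proof with related ones. Theorem 1 does not depend on this section.

### 4.1. General Channel PDFs and Observation Matrices

By [8, Theorem 5(a)], GMMs satisfying (3) exist for every continuous PDF which vanishes at infinity. The last condition is necessary because every GMM vanishes at infinity. It is not automatic, as a sum of disjoint continuous bumps of height one and masses $2^{-j}$, $j\ge1$, moving to infinity shows. However, by [8, Theorem 5(f)], every continuous PDF admits GMMs with

$$
\delta_K:=\int\big|f_{\boldsymbol h}-f_{\boldsymbol h}^{(K)}\big|\,d\boldsymbol h\to0. \tag{8}
$$

Condition (3) implies (8) by dominated convergence, since $\delta_K=2\int\max\{f_{\boldsymbol h}-f_{\boldsymbol h}^{(K)},0\}\,d\boldsymbol h$ (Scheffé's lemma).

Now let $\boldsymbol y=\boldsymbol A\boldsymbol h+\boldsymbol n$ with any $\boldsymbol A\in\mathbb C^{m\times N}$, and define (2) and (4) with $w(\boldsymbol h)=f_{\boldsymbol n}(\boldsymbol y-\boldsymbol A\boldsymbol h)$.

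**Theorem 2.** *Let the PDFs $f_{\boldsymbol h}$ and $f_{\boldsymbol h}^{(K)}$ satisfy (8). Assume that*

*(a) $\boldsymbol A$ has full column rank, or*

*(b) there is a $P<\infty$ such that $\operatorname E\|\boldsymbol h\|^2\le P$ under $f_{\boldsymbol h}$ and under every $f_{\boldsymbol h}^{(K)}$.*

*Then $\|\hat{\boldsymbol h}-\hat{\boldsymbol h}^{(K)}\|\to0$ uniformly on every ball $\|\boldsymbol y\|\le r$.*

*Proof.* We have $0<w\le\beta:=f_{\boldsymbol n}(\boldsymbol 0)$. In case (a), let $\sigma>0$ be the smallest singular value of $\boldsymbol A$. Then $\sigma\|\boldsymbol h\|\le r+\|\boldsymbol y-\boldsymbol A\boldsymbol h\|$, so that $\|\boldsymbol h\|w\le B:=(r\beta+b)/\sigma$. In case (b), all first moments are at most $\sqrt P$. Thus, in both cases the estimators exist and (6) holds.

With $\|\boldsymbol h-\hat{\boldsymbol h}^{(K)}\|\le\|\boldsymbol h\|+\|\hat{\boldsymbol h}\|+e_K$, the identity (6) gives

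$$
\big(f_{\boldsymbol y}(\boldsymbol y)-\beta\delta_K\big)\,e_K\le\beta\delta_K\|\hat{\boldsymbol h}\|+\int\|\boldsymbol h\|\,w\,\big|f_{\boldsymbol h}-f_{\boldsymbol h}^{(K)}\big|\,d\boldsymbol h. \tag{9}
$$

The integral is at most $B\delta_K$ in case (a). In case (b), it is at most $\beta\sqrt{2P\delta_K}$ by the Cauchy–Schwarz inequality. As before, $f_{\boldsymbol y}$ has a positive minimum on the ball. Finally, $f_{\boldsymbol y}(\boldsymbol y)\|\hat{\boldsymbol h}\|$ is at most $B$ or $\beta\sqrt P$, respectively, so $\hat{\boldsymbol h}$ is bounded on the ball. Hence (9) forces $e_K\to0$ uniformly. ∎

With $\boldsymbol A=\boldsymbol I$, case (a) provides convergent GMM-based estimators for every continuous channel PDF, including those for which (3) cannot be achieved.

If $\boldsymbol A$ lacks full column rank, (3) alone is not sufficient. Take a unit vector $\boldsymbol v$ with $\boldsymbol A\boldsymbol v=\boldsymbol 0$, let $f_{\boldsymbol h}$ be the standard complex Gaussian PDF, and consider the GMMs

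$$
f_{\boldsymbol h}^{(K)}(\boldsymbol h)=\Big(1-\frac1K\Big)f_{\boldsymbol h}(\boldsymbol h)+\frac1K f_{\boldsymbol h}(\boldsymbol h-K\boldsymbol v).
$$

Then $\varepsilon_K\le\pi^{-N}/K$. Since $w(\boldsymbol h+K\boldsymbol v)=w(\boldsymbol h)$, a substitution in (4) gives $\hat{\boldsymbol h}^{(K)}=\hat{\boldsymbol h}+\boldsymbol v$ for all $K$ and $\boldsymbol y$. Thus, (3) guarantees convergence exactly for the matrices of full column rank. This decides the noninvertible case discussed in [2, Section IV-D].

### 4.2. Related Proofs

The route laid out in [1, Section 3.2] has four steps:

1. A convolution argument shows that the receive signal PDFs $f_{\boldsymbol y}^{(K)}$ of the GMMs converge uniformly to $f_{\boldsymbol y}$.
2. The error is bounded by a Gaussian moment times $\sup_{\boldsymbol h}|f_{\boldsymbol h}(\boldsymbol h)/f_{\boldsymbol y}(\boldsymbol y)-f_{\boldsymbol h}^{(K)}(\boldsymbol h)/f_{\boldsymbol y}^{(K)}(\boldsymbol y)|$.
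3. The moment is shown to be finite.
4. The supremum is shown to tend to zero. This is the main step deferred in [1], and it relies on step 1 and on the boundedness of $f_{\boldsymbol h}$.

Section 3.2 still uses a finite Gaussian moment, but steps 1 and 4 disappear, and no difference of quotients is formed. Continuity and boundedness of the channel PDFs are therefore not needed.

The standard way to prove continuity of a posterior mean in the prior is to pass to the limit in the numerator and in the denominator separately and then to divide. This works for (4) too, and it is already shorter than the route above, so our saving over it is smaller. The single estimate (7) replaces the two limits and the division, and it delivers the error bound at the same time.

The stability bounds in [4, Theorems 7 and 8] control the Hellinger and total variation distances of the posteriors. Deriving Theorem 1 from them takes two steps on top of their proofs: one from (3) to these distances, and one from the posteriors to the mean of the unbounded variable $\boldsymbol h$.

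## 5. OUTLOOK

The asymptotic optimality of the GMM-based estimator follows from the identity (6). By (5), any rate for the uniform approximation of the channel PDF carries over to the estimator at each observation. As in [1, 2], convergence of the PDFs is a hypothesis, and we do not show that GMMs fitted to finitely many samples by expectation-maximization satisfy it. Bounds on $\varepsilon_K$ or $\delta_K$ for such fits would turn (5) and (9) into finite-sample guarantees.

## 6. REFERENCES

[1] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically optimal approximation of the conditional mean channel estimator based on Gaussian mixture models," in *Proc. IEEE ICASSP*, 2022, arXiv:2111.11064.

[2] M. Koller, B. Fesl, N. Turan, and W. Utschick, "An asymptotically MSE-optimal estimator based on Gaussian mixture models," *IEEE Trans. Signal Process.*, vol. 70, 2022, arXiv:2112.12499.

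[3] S. Basu, S. R. Jammalamadaka, and W. Liu, "Stability and infinitesimal robustness of posterior distributions and posterior quantities," *J. Statist. Plann. Inference*, vol. 71, pp. 151–162, 1998.

[4] B. Sprungk, "On the local Lipschitz stability of Bayesian inverse problems," *Inverse Problems*, vol. 36, 2020, arXiv:1906.07120.

[5] L. DeRobertis and J. A. Hartigan, "Bayesian inference using intervals of measures," *Ann. Statist.*, vol. 9, no. 2, pp. 235–244, 1981.

[6] M. Lavine, "Sensitivity in Bayesian statistics: The prior and the likelihood," *J. Amer. Statist. Assoc.*, vol. 86, no. 414, pp. 396–399, 1991.

[7] P. Gustafson, "Local sensitivity of posterior expectations," *Ann. Statist.*, vol. 24, no. 1, pp. 174–195, 1996.

[8] T. T. Nguyen, H. D. Nguyen, F. Chamroukhi, and G. J. McLachlan, "Approximation by finite mixtures of continuous density functions that vanish at infinity," *Cogent Math. Statist.*, vol. 7, no. 1, art. 1750861, 2020, arXiv:1903.00147.
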